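\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{hyperref}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{bound}{Bound}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Acceleration and Error Accumulation on an Arbitrary Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every compact convex set $Q$ in Euclidean space, we determine how many calls to a $(\delta,L)$-oracle a deterministic method needs in order to minimize a convex function over $Q$. Our upper and lower bounds agree up to polylogarithmic factors that do not involve the dimension. In this sense the best error after $k$ calls is $L\gamma_k^2/k+\gamma_k\sqrt{L\delta}+\delta$, where $\gamma_k$ is the largest margin at which $Q$ can be split $k$ times in succession by hyperplanes. The same quantity determines the complexity of nonsmooth minimization over $Q$. The upper bound is attained by a Frank-Wolfe method with null steps, whose guarantee is that of the ordinary Frank-Wolfe method with the diameter of $Q$ replaced by a margin.
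\end{abstract}

\section{Introduction}

Guarantees for first-order methods usually describe the feasible region $Q$ by one number, its diameter $D$. Freund and Grigas \cite{FG} compare three classes of methods in these terms, under the $(\delta,L)$-oracle model of Devolder et al.\ \cite{DGN}. After $k$ iterations the Frank-Wolfe method \cite{FW} has error $O(LD^2/k+k\delta)$, the classical gradient method has error $O(LD^2/k+\delta)$, and accelerated methods have error $O(LD^2/k^2+k\delta)$. Their comparison raises a question. On the feasible region that one is actually given, what is the best combination of speed and robustness that any method can have?\medskip

For a high-dimensional Euclidean ball the answer is known, see Nemirovski and Yudin \cite{NY} and Devolder et al.\ \cite{DGN,DGN2}. But the regions on which the Frank-Wolfe method is used, such as simplices, spectrahedra and combinatorial polytopes, are far smaller than a ball of the same diameter. For such regions the question is difficult even when $\delta=0$. Guzm\'an and Nemirovski \cite{GN} developed lower bounds for $\ell_p$ balls, and Guzm\'an \cite{Guzman} asked for the complexity when the ball and the norm that measures smoothness do not match. That problem was recently settled up to logarithms by Bullins et al.\ \cite{BGMM} in the nonsmooth case, and by Mart\'inez-Rubio et al.\ \cite{MBGM} in the smooth case, see also Loginov et al.\ \cite{Loginov}. On the $\ell_1$ ball with Euclidean smoothness, for example, the optimal rate is about $1/k^3$. To our knowledge, no matching bounds are known for a general convex set. We provide them here for the Euclidean norm.\medskip

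Our first contribution is the characterization itself, stated in Section \ref{sect-main}. For every $Q$, the complexity is an explicit function of the sequential fat-shattering dimension of $Q$, a parameter introduced in online learning by Rakhlin et al.\ \cite{RST}, following Littlestone \cite{Littlestone}. Shattering was linked to optimization by Sridharan \cite{Sridharan}, and the sequential dimension is a main tool in \cite{BGMM}. Our result needs no symmetry of $Q$, no regularity of the rate, and no relation between the dimension and the number of iterations. It implies that on every $Q$ the smooth, inexact and nonsmooth complexities are governed by one sequence of numbers.\medskip

Our second contribution is the upper bound. In Section \ref{sect-fw} we show that the guarantee of \cite{FG} for arbitrary step-size sequences remains valid with $D$ replaced by any radius $\gamma$. The price is a number of null steps, which is bounded by the length of a cutting game on $Q$. In Section \ref{sect-game} we show that this length is essentially the sequential dimension. This is the main technical step. The sequential dimension naturally yields nonlinear or randomized predictors, whereas a method has to name a point of $Q$, and averaging predictors into a point costs a power of $D/\gamma$ (compare Hanneke et al.\ \cite{HLM}). We prove that, by convexity, this loss is confined to a subspace of small dimension. We then remove it by space dilation.\medskip

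Our third contribution is the matching lower bound in Section \ref{sect-lower}. It rests on a procedure that orthogonalizes a shattered tree against adaptively chosen queries at logarithmic cost. Section \ref{sect-examples} evaluates the bounds on specific regions.\medskip

We count oracle calls only. The strategy for the cutting game is obtained from the minimax theorem, and we do not claim that it can be computed efficiently.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $P_F$ for the orthogonal projection onto a subspace $F$. The set $Q\subset\R^n$ is compact and convex, with diameter $D>0$. After a translation we assume $0\in Q$, so that $\|\theta\|\le D$ on $Q$. The Gaussian width of a compact set $S$ is $w(S):=\Ex\max_{\theta\in S}\ip{G}{\theta}$, where $G$ is a standard Gaussian vector. The constants $c,c_1,c_2,\ldots$ and the constants hidden in $O(\cdot)$ are absolute.

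\section{Oracle Complexity on an Arbitrary Feasible Region}\label{sect-main}

Our problem of interest is
\begin{equation}\label{problem}
f^*:=\min_{x\in Q} f(x)\ ,
\end{equation}
where $f(\cdot)$ is convex and continuous. When called at $x\in Q$, a $(\delta,L)$-oracle returns an affine function $\ell(\cdot)$ that satisfies
\begin{equation}\label{oracle}
\ell(u)\ \le\ f(u)\ \le\ \ell(u)+\tfrac{L}{2}\|u-x\|^2+\delta\qquad\text{for all }u\in Q\ .
\end{equation}
Exact values and gradients of a function with $L$-Lipschitz gradient give a $(0,L)$-oracle. Let $N(\eps,\delta)$ be the least number of calls with which a deterministic method can find $y\in Q$ with $f(y)-f^*\le\eps$, for every $f(\cdot)$ and every such oracle. The method knows $Q$, $L$, $\delta$ and $\eps$.\medskip

A \emph{$(\gamma,k)$-tree} for a nonempty set $S$ is a complete binary tree with $k$ levels of internal nodes. Each internal node carries a pair $(g,a)$ with $\|g\|\le1$ and $a\in\R$. Each path $\sigma\in\{\pm1\}^k$ ends in a leaf $\theta_\sigma\in S$ such that
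\begin{equation}\label{tree}
\sigma_t\left(\ip{g_t}{\theta_\sigma}-a_t\right)\ \ge\ \gamma\qquad\text{for }t=1,\ldots,k\ ,
\end{equation}
where $(g_t,a_t)$ is the pair at the node reached by $\sigma_1,\ldots,\sigma_{t-1}$. We call the vectors $g$ the normals of the tree. The \emph{sequential dimension} $d_\gamma(S)$ is the largest $k\ge 0$ for which such a tree exists. Summing \eqref{tree} over $t$ and averaging over $\sigma$ gives $k\gamma\le D\,\Ex\|\sum_t\sigma_tg_t\|\le D\sqrt k$, whereby
\begin{equation}\label{crude}
d_\gamma(S)\le D^2/\gamma^2\qquad\text{whenever }\|\theta\|\le D\text{ on }S\ .
\end{equation}
Finally, define
\begin{equation}\label{defK}
K(\eps,\delta):=\inf\left\{1+d_\gamma(Q)+\frac{L\gamma^2}{\eps}\ :\ \gamma>0,\ \ L\gamma^2\delta\le\eps^2\right\}\ .
\end{equation}
This quantity is nondecreasing in $\delta$. Our main result is the following.

\begin{theorem}\label{thm-main}
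There is an absolute constant $c$ with the following property. Let $Q\subset\R^n$ be any compact convex set, let $L,\eps>0$ and $0\le\delta\le\eps/4$, and put $\Lambda:=\log_2(4+LD^2/\eps)$. Then
\begin{equation}\label{main}
\frac{K(\eps,\delta/c)}{c\Lambda}\ \le\ N(\eps,\delta)+1\ \le\ c\Lambda^6\,K(\eps,c\Lambda^4\delta)\ .
\end{equation}
In particular, $N(\eps,0)+1$ and $K(\eps,0)$ agree up to a factor $O(\Lambda^6)$.
\end{theorem}

\noindent Some restriction on $\delta$ is necessary. If an affine function $t(\cdot)$ maps $Q$ onto $[0,1]$, then $\ell\equiv0$ is a valid answer for both $\delta t(\cdot)$ and $\delta(1-t(\cdot))$. Hence no method can guarantee an error below $\delta/2$.\medskip

To read \eqref{main} as a rate, let $\gamma_k:=\sup\{\gamma: d_\gamma(Q)\ge k\}$. Up to the logarithmic changes of $k$ and $\delta$ displayed in \eqref{main}, the best error after $k$ calls is
\begin{equation}\label{rate}
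\frac{L\gamma_k^2}{k}+\gamma_k\sqrt{L\delta}+\delta\ .
\end{equation}
Writing $\rho_k:=L\gamma_k^2/k$ for the exact-oracle rate, \eqref{rate} equals $\rho_k+\sqrt{k\delta\rho_k}+\delta$. Thus the speed depends on $Q$, but the law of error accumulation is the same on every $Q$. Oracle errors begin to dominate when $k\delta$ reaches $\rho_k$.\medskip

The upper bound relies on the following \emph{cutting game} with margin $\gamma$. Start with $Q_0:=Q$. In round $t$ the player names $x_t\in Q$, the opponent names a unit vector $g_t$, and
$$Q_t:=\{u\in Q_{t-1}:\ip{g_t}{u-x_t}\le-\gamma\}\ .$$
The game ends when $Q_t=\emptyset$. Let $T_\gamma(Q)$ be the least number of rounds in which the player can force the end. It is nonincreasing in $\gamma$, and it equals $1$ for $\gamma>D$. An opponent who follows a tree shows that $T_\gamma(Q)>d_\gamma(Q)$. Our second theorem is a converse.

\begin{theorem}\label{thm-game}
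There is an absolute constant $c$ such that, for every compact convex $Q$ and every $\gamma>0$, with $\lambda:=\log_2(4+D/\gamma)$,
$$T_{c\lambda^2\gamma}(Q)\ \le\ c\lambda^5\left(1+d_\gamma(Q)\right)\ .$$
\end{theorem}

\begin{remark}\label{rem-lip}
These results also determine the nonsmooth complexity. For a convex $1$-Lipschitz function on $\R^n$, play the cutting game against normalized subgradients. A minimizer survives as long as every query has error greater than $\gamma$, so $T_\gamma(Q)$ calls give error at most $\gamma$. Theorem \ref{thm-lower} below contains the matching lower bound. Thus the optimal nonsmooth rate on $Q$ is $\gamma_k$, and the optimal smooth rate is $L/k$ times its square, up to logarithmic factors in $k$ and in the error.
\end{remark}

\section{A Frank-Wolfe Method with Null Steps}\label{sect-fw}

Method \ref{method} is given a level $b$. It either approaches this level or proves that $f^*>b$. Its linear optimization subproblem is restricted to a ball of radius $\gamma$ around the player's current move in the cutting game. If the subproblem reaches the level, the method takes a Frank-Wolfe step. If not, it obtains a cut with margin $\gamma$.\medskip

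The ingredients are familiar. Local linear subproblems appear in Garber and Hazan \cite{GH}. The alternative between descent and a deep cut underlies accelerated level methods \cite{Lan} and linear coupling \cite{AO}, and a version of it is used in \cite{AllDim}. We need a form that accepts an arbitrary cutting strategy.

\begin{algorithm}
\caption{Frank-Wolfe Method with Null Steps, given a level $b$ and a radius $\gamma$}\label{method}
\begin{algorithmic}
\STATE Initialize at $y_1\in Q$, $j\gets1$. Let $x$ be the first move of an optimal strategy for the cutting game with margin $\gamma$.

Repeat:
\STATE 1. Call the oracle at $z\gets(1-\alpha_j)y_j+\alpha_jx$, where $\alpha_j\in(0,1]$, and obtain $\ell(\cdot)$ .
\STATE 2. Compute $v\gets\arg\min\{\ell(u):u\in Q,\ \|u-x\|\le\gamma\}$ .
\STATE 3. (Serious step.) If $\ell(v)\le b$, set $y_{j+1}\gets(1-\alpha_j)y_j+\alpha_jv$ and $j\gets j+1$ .
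\STATE 4. (Null step.) Otherwise let $U\gets\{u\in Q:\ell(u)\le b\}$, and stop if $U=\emptyset$. Let $p$ be the point of $U$ nearest to $x$, and play $g\gets(x-p)/\|x-p\|$ as the opponent's move. Stop if the game has ended. If not, let $x$ be the next move of the strategy.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-fw}
For any step-size sequence, Method \ref{method} takes at most $T_\gamma(Q)$ null steps, and it stops only if $f^*>b$. After $J$ serious steps,
\begin{equation}\label{fwbound}
f(y_{J+1})-b\ \le\ (f(y_1)-b)\prod_{i=1}^J(1-\alpha_i)+\sum_{j=1}^J\left(\tfrac12L\gamma^2\alpha_j^2+\delta\right)\prod_{i=j+1}^J(1-\alpha_i)\ .
\end{equation}
In particular, the step-sizes $\alpha_j=\frac{2}{j+1}$ give, for $J\ge1$,
\begin{equation}\label{fwbound2}
f(y_{J+1})-b\ \le\ \frac{2L\gamma^2}{J+1}+\frac{(J+2)\delta}{3}\ .
\end{equation}
\end{theorem}

\begin{bound}\label{bound-upper}
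If $\delta\le\eps/4$ and $L\gamma^2\delta\le\eps^2/16$, then $N(\eps,\delta)=O(\Lambda)\left(T_\gamma(Q)+L\gamma^2/\eps\right)$.
\end{bound}

\noindent Inequality \eqref{fwbound} has the form of Theorem 5.3 of \cite{FG}, with $\gamma$ in place of $D$. With $b=f^*$ it contains all three rates in the comparison of \cite{FG}. Taking $\gamma$ just above $D$ gives the Frank-Wolfe rate. Projected subgradient steps of length $\gamma$ show that $T_\gamma(Q)\le1+D^2/\gamma^2$, so the radius $\gamma=D/\sqrt k$ costs $O(k)$ null steps. With this radius, $J=1$ gives the classical gradient rate and $J=k$ gives the accelerated rate.\medskip

\noindent{\bf Proof of Theorem \ref{thm-fw}:} At a null step with $U\neq\emptyset$ we have $\|x-p\|>\gamma$. Hence $\ip{g}{u-x}\le-\|x-p\|<-\gamma$ for all $u\in U$. If $f^*\le b$, then a minimizer of $f(\cdot)$ belongs to every such $U$ and survives every cut, so the method does not stop. The bound on the number of null steps is the definition of $T_\gamma(Q)$.

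At a serious step we have $\|y_{j+1}-z\|=\alpha_j\|v-x\|\le\alpha_j\gamma$. Using both inequalities in \eqref{oracle},
$$f(y_{j+1})\ \le\ \ell(y_{j+1})+\tfrac12L\gamma^2\alpha_j^2+\delta\ \le\ (1-\alpha_j)f(y_j)+\alpha_jb+\tfrac12L\gamma^2\alpha_j^2+\delta\ ,$$
and \eqref{fwbound} follows by induction. For $\alpha_j=\frac2{j+1}$ the first term of \eqref{fwbound} vanishes and $\prod_{i=j+1}^J(1-\alpha_i)=\frac{j(j+1)}{J(J+1)}$, which yields \eqref{fwbound2}. \qed\medskip

\noindent{\bf Proof of Bound \ref{bound-upper}:} With $J:=\lceil8L\gamma^2/\eps\rceil$, the right side of \eqref{fwbound2} is at most $\frac\eps4+\delta+\frac{8L\gamma^2\delta}{3\eps}\le\frac{3\eps}4$. We maintain numbers $b_-\le b_+$ and a point $y\in Q$ with $b_-\le f^*$ and $f(y)\le b_++\frac{3\eps}4$. To start, make one oracle call, let $y$ minimize $\ell(\cdot)$ over $Q$, and set $b_-:=\ell(y)$ and $b_+:=b_-+\frac12LD^2$.

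Now run Method \ref{method} at the midpoint $b$ of $[b_-,b_+]$ for at most $J$ serious steps. If it stops, set $b_-\gets b$. Otherwise set $b_+\gets b$ and $y\gets y_{J+1}$. After $O(\Lambda)$ runs we have $b_+-b_-\le\eps/4$, and therefore $f(y)\le f^*+\eps$. \qed\medskip

\noindent{\bf Proof of the upper bound in Theorem \ref{thm-main}:} Let $c_0\ge1$ be a constant to be chosen, and let $\gamma$ be feasible in the definition of $K(\eps,c_0\Lambda^4\delta)$. The value $\bar\gamma:=\sqrt{\eps/(c_0L\Lambda^4)}$ is also feasible. Replacing $\gamma$ by $\max\{\gamma,\bar\gamma\}$ increases the objective in \eqref{defK} by at most $1$. We may therefore assume that $\lambda=\log_2(4+D/\gamma)=O(\Lambda+\ln c_0)$.

Let $\gamma'=O(\lambda^2\gamma)$ be the margin in Theorem \ref{thm-game}. Then $L\gamma'^2\delta\le O(\lambda^4)\eps^2/(c_0\Lambda^4)\le\eps^2/16$ if $c_0$ is large enough. Bound \ref{bound-upper} at the radius $\gamma'$ gives
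$$N(\eps,\delta)=O(\Lambda)\left(\Lambda^5(1+d_\gamma(Q))+\Lambda^4L\gamma^2/\eps\right)\ ,$$
and we take the infimum over $\gamma$. \qed

\section{Analysis of the Cutting Game}\label{sect-game}

In this section we prove Theorem \ref{thm-game}. Fix $\gamma>0$, and write $d:=d_\gamma(Q)$ and $\lambda:=\log_2(4+D/\gamma)$.

\subsection{Predictors}

A \emph{predictor} receives vectors $g_1,g_2,\ldots$ of norm at most $1$, one at a time, and outputs a number after each. It \emph{tracks} $\theta$ within $\beta$ if its $t$-th output is within $\beta$ of $\ip{g_t}{\theta}$ for every $t$. The following construction is standard \cite{Littlestone,BPS,RST}.

\begin{proposition}\label{prop-pred}
Let $S$ be a nonempty set of vectors of norm at most $D$, let $\beta>0$, and let $T\ge1$. There are an alphabet of at most $T(D/\beta+2)$ symbols and a rule that turns each finite list of symbols into a predictor, with the following property. For every $\theta\in S$ and every sequence $g_1,\ldots,g_T$, some list of length at most $d_\beta(S)$ gives a predictor that tracks $\theta$ within $3\beta$.
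\end{proposition}

\begin{proof}
The predictor maintains a set $S'$, initially $S$. Given $g_t$, form the cells $S'_a:=\{u\in S':|\ip{g_t}{u}-a|\le\beta\}$ for $a\in2\beta\mathbb Z$ with $|a|\le D+\beta$. Call a cell full if it is nonempty and $d_\beta(S'_a)=d_\beta(S')$. Two full cells with indices at least $4\beta$ apart would give a deeper tree for $S'$. So there is a number $a^*$ within $2\beta$ of the index of every full cell.

By default the predictor outputs $a^*$. The symbol $(t,a)$ instructs it to output $a$ instead and to replace $S'$ by $S'_a$. (Inapplicable symbols are ignored.) If the default is wrong for $\theta$ by more than $3\beta$, then a cell containing $\theta$ is not full, and we put its symbol on the list. This lowers $d_\beta(S')$ and keeps $\theta\in S'$, so it happens at most $d_\beta(S)$ times.
\end{proof}

Define $m:=\lceil c_1(d+1)\lambda\rceil$. By \eqref{crude} we have $\ln m=O(\lambda+\ln c_1)$. We can therefore fix $c_1\ge 5$ so large that $\left(1+(2m+D/\gamma)(D/\gamma+2)\right)^d\le2^{m/10}$. Proposition \ref{prop-pred} then gives:
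\begin{equation}\label{few}
\parbox{0.85\textwidth}{For $T\le2m+D/\gamma$ there is a family of at most $2^{m/10}$ predictors such that, along any sequence of length $T$, each $\theta\in Q$ is tracked within $3\gamma$ by a member of the family.}
\end{equation}

\subsection{The Structure of a Convex Set at Large Margins}

For $\beta>\gamma$ the inequality $d_\beta(Q)\le d$ can be nearly an equality, as it is for a large cube. We show that this is a low-dimensional phenomenon. Once a subspace of dimension about $d$ is projected out, the sequential dimension decays at least like $1/\beta$. We first prove a statement about Gaussian widths, in the spirit of Milman and Pisier \cite{MP}. The Gaussian facts that we use are stated in Proposition \ref{prop-gauss}.

\begin{proposition}\label{prop-width}
There is a subspace $F_0$ with $\dim F_0\le2m$ such that $w(P_EQ)=O(\lambda^2m\gamma)$ for every subspace $E\subseteq F_0^\perp$ with $\dim E\le m$.
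\end{proposition}

\begin{proposition}\label{prop-growth}
There is an absolute constant $c_2$ such that, with $\Gamma:=c_2\lambda^2\gamma$, some subspace $F$ with $\dim F\le3m\lambda$ satisfies
$$d_\beta(P_{F^\perp}Q)\ \le\ m\Gamma/\beta\qquad\text{for all }\beta\in\{\Gamma,2\Gamma,4\Gamma,\ldots\}\ .$$
\end{proposition}

\noindent{\bf Proof of Proposition \ref{prop-width}:} Let $\kappa=O(\lambda)$ be the factor in {\em (i)} of Proposition \ref{prop-gauss} for dimension $2m$, and put $\mu:=96\kappa\gamma$. We prove the proposition with the bound $W:=m\mu\sum_{j=1}^m\frac1j=O(\lambda^2m\gamma)$.

Start with $F_0=\{0\}$. Suppose that some $E\subseteq F_0^\perp$ with $\dim E\le m$ has $w(P_EQ)>W$. Let $G$ be standard Gaussian on $E$, and let $\theta(G)$ be a measurable maximizer of $\ip{G}{\cdot}$ over $Q$. Define $M:E\to\R^n$ by $Mv:=\Ex[\ip{G}{v}\theta(G)]$. Then $\tr(P_EM)=w(P_EQ)>W$. So for some $j\le m$, the $j$-th largest eigenvalue of the symmetric part of $P_EM$ is at least $m\mu/j$. Let $E'$ be the span of the top $j$ eigenvectors, so that
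\begin{equation}\label{block}
\ip{v}{Mv}\ \ge\ (m\mu/j)\|v\|^2\qquad\text{for }v\in E'\ .
\end{equation}
For $G'\in E'$ put $\theta'(G'):=\Ex[\theta(G)\mid P_{E'}G=G']\in Q$. Then $\Ex[\ip{G'}{v}\theta'(G')]=Mv$ for $v\in E'$. Enlarge $F_0$ by $E'+M(E')$ and repeat. Denote the objects of the $i$-th repetition by $j_i,E'_i,M_i,\theta'_i$.

If this process halts while $\sum_ij_i<m$, then $\dim F_0\le 2m$ and we are done. Otherwise interrupt it as soon as $J:=\sum_ij_i\ge m$, so that $J<2m$. The spaces $E'_i$ are mutually orthogonal. On their sum $E^*$, with $G=(G_i)$ standard Gaussian, define
$$\varphi(G):=P_{E^*}\sum_i\frac{j_i}{J}\,\theta'_i(G_i)\ \in\ P_{E^*}Q\ ,\qquad A:=\Ex[\varphi(G)G^T]\ .$$
The block of $A$ from $E'_i$ to $E'_{i'}$ is $(j_i/J)P_{E'_{i'}}M_i$. It vanishes for $i'>i$. By \eqref{block}, all singular values of the diagonal blocks are at least $\mu/2$. Hence $|\det A|\ge(\mu/2)^J$.

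The set $B:=P_{E^*}(Q-Q)$ is symmetric, convex, and contains every value of $\varphi(\cdot)$. It spans $E^*$ because $A$ is invertible, so it is the unit ball of a norm $\|\cdot\|_B$. By {\em (i)} of Proposition \ref{prop-gauss} we have $\Ex\|AG\|_B^2\le\kappa^2$. Thus $G\in2\kappa A^{-1}B$ with probability at least $3/4$. The Gaussian density is at most $1/2$, so this set has volume at least $1$, and
$$\mathrm{vol}(B)\ \ge\ \left(\frac{\mu}{4\kappa}\right)^J\ =\ (24\gamma)^J\ .$$
On the other hand, apply \eqref{few} to an orthonormal basis of $E^*$. It covers $P_{E^*}Q$ by $2^{m/10}$ cubes of side $6\gamma$, whereby $\mathrm{vol}(B)\le2^{m/5}(12\gamma)^J$. This contradicts $J\ge m$. \qed\medskip

\noindent{\bf Proof of Proposition \ref{prop-growth}:} We take $c_2\ge6$. By \eqref{crude} only the values $\beta\le D$ matter, and there are at most $\lambda$ of them. Fix one, write $\beta=r\Gamma$ with $r$ an integer, and let $j:=\lfloor m/r\rfloor+1$. It suffices to find a subspace $F_\beta$ of dimension at most $3m$ such that $Q$ has no $(\beta,j)$-tree with all normals in $F_\beta^\perp$. The sum of the spaces $F_\beta$ is then the required $F$. Suppose that there is no such $F_\beta$. We will average the leaves of $r$ random trees and recover too much information from the average.\medskip

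\noindent{\em Step 1: a mixture of trees with well-spread normals.} To each $(\beta,j)$-tree for $Q$ with normals in $F_0^\perp$, associate the matrix $\Ex_\sigma\frac1j\sum_tg_tg_t^T$, where the path $\sigma$ is uniform. Its trace is at most $1$. Let $X\succeq0$ have trace $1$. By assumption, some such tree has all normals orthogonal to the top $m$ eigenvectors of $X$. The inner product of its matrix with $X$ is at most $1/(m+1)$. By the minimax theorem, there is a finite mixture of these trees whose average matrix $\Sigma$ satisfies $\|\Sigma\|\le1/m$. Write $\|v\|_\Sigma^2:=\ip{v}{\Sigma v}$.\medskip

\noindent{\em Step 2: a small cover.} The matrix $C:=(m\Sigma)^{1/2}$ has operator norm at most $1$, Frobenius norm at most $\sqrt m$, and range in $F_0^\perp$. Let $Y$ be an $n\times m$ standard Gaussian matrix, and let $G'\in\R^m$ be an independent standard Gaussian vector. Given $G'$, the vector $YG'$ is $\|G'\|$ times a standard Gaussian vector. Given $Y$, the vector $CYG'$ is Gaussian on a subspace of $F_0^\perp$ of dimension at most $m$, with covariance at most $\|CY\|^2I$. By {\em (iv)} and {\em (iii)} of Proposition \ref{prop-gauss},
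$$\Ex\|G'\|\cdot w(CQ)\ =\ \Ex\max_{\theta\in Q}\ip{CYG'}{\theta}\ \le\ \Ex\|CY\|\cdot W\ \le\ 2\sqrt m\,W\ .$$
Since $\Ex\|G'\|\ge\sqrt{2m/\pi}$, we obtain $w(CQ)\le3W$. Let $\rho:=\Gamma\sqrt r/10$. By {\em (ii)} of Proposition \ref{prop-gauss}, $Q$ can be partitioned into cells, each inside a $\|\cdot\|_\Sigma$-ball of radius $\rho$, with
$$\log_2(\text{number of cells})\ =\ O\!\left(\frac{W^2}{m\rho^2}\right)\ =\ O\!\left(\frac{m}{c_2^2\,r}\right)\ \le\ \frac j{10}\ ,$$
provided $c_2$ is large enough.\medskip

\noindent{\em Step 3: interference is small.} Independently for $i=1,\ldots,r$, draw a tree from the mixture and a uniform path $\sigma^i$ in it. Let $(g_{it},a_{it})$ be the pairs along this path and let $\theta_i$ be its leaf. Let $\hat\theta_i$ be the conditional expectation of $\theta_i$ given only the cell that contains it. The vectors $e_i:=\theta_i-\hat\theta_i$ are independent, have mean zero, and satisfy $\Ex\|e_i\|_\Sigma^2\le\rho^2$. Put $I_{it}:=\ip{g_{it}}{\sum_{i'\ne i}e_{i'}}$. Since $g_{it}$ is independent of the other draws,
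$$\frac1j\sum_{t=1}^j\Ex I_{it}^2\ =\ \Ex\Big\|\sum_{i'\ne i}e_{i'}\Big\|_\Sigma^2\ \le\ r\rho^2\ =\ \frac{\beta^2}{100}\ .$$
Call $(i,t)$ bad if $|I_{it}|\ge\beta/2$. Let $T:=rj$, so that $m<T\le m+D/\gamma$. The expected number of bad pairs is at most $0.04T$. Hence we can fix the $r$ trees so that at least half of the $2^T$ choices of paths have at most $0.08T$ bad pairs.\medskip

\noindent{\em Step 4: compression.} Consider such a choice of paths, and let $\bar\theta:=\frac1r\sum_i\theta_i\in Q$. Record three items:
\begin{itemize}
\item the cells containing $\theta_1,\ldots,\theta_r$;
\item a predictor from \eqref{few} that tracks $\bar\theta$ along the normals $g_{it}$, taken in lexicographic order;
\item the set of pairs $(i,t)$ at which the guess described next is wrong.
\end{itemize}
From this record we recover the signs $\sigma^i_t$ in order. The earlier signs determine $(g_{it},a_{it})$ and the output $p$ of the predictor. The number $z:=rp-\sum_{i'\ne i}\ip{g_{it}}{\hat\theta_{i'}}$ satisfies
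$$|z-\ip{g_{it}}{\theta_i}|\ \le\ 3r\gamma+|I_{it}|\ \le\ \beta/2+|I_{it}|\ .$$
We guess that $\sigma^i_t$ is the sign of $z-a_{it}$. By \eqref{tree} this is correct unless $(i,t)$ is bad, and the third item corrects the wrong guesses.

The binary entropy of $0.08$ is less than $0.41$. So there are at most $2^{T/10}\cdot2^{T/10}\cdot2^{0.41T}$ records. They determine at least $2^{T-1}$ choices of paths, which is impossible since $T>m\ge10$. \qed

\subsection{A Strategy Based on Space Dilation}

It remains to handle the subspace $F$ at an additive cost. We first shrink $F$, and then dilate space along cuts, as in the methods of Shor \cite{Shor}. The player's moves come from minimax duality, and we analyze them with a tangent sequence as in \cite{AABR,RST}. The key observation is that a dilation makes a surviving point harder to predict only in proportion to its slack in the corresponding cut. Slack, in turn, lowers the opponent's payoff.\medskip

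\noindent{\bf Proof of Theorem \ref{thm-game}:} Let $\Gamma$ and $F$ be as in Proposition \ref{prop-growth}. For a constant $c_3\ge1$ to be chosen, put
$$\eta:=\frac1{c_3\lambda^2}\ ,\qquad T:=\left\lceil\frac{24m\lambda^2}{\eta}\right\rceil\ ,\qquad\lambda':=\lambda+\ln c_3\ .$$
Note that $\ln T=O(\lambda')$. We show that $T_{52\Gamma}(Q)\le T$, which proves the theorem. We may assume $52\Gamma\le D$, since otherwise one round suffices.\medskip

\noindent{\em Step 1: finitely many cuts.} Fix a finite $\frac{\Gamma}{4D}$-net of the unit sphere. In this proof a \emph{cut} is a pair $(g,b)$ with $g$ in the net, $b\in\Gamma\mathbb Z$ and $|b|\le2D$. A sequence of $T$ cuts is \emph{admissible} if some $\theta\in Q$ satisfies $\ip{g_t}{\theta}\le b_t$ for all $t$.

In the actual game, the player rounds the opponent's vector to a vector $g_t$ of the net. The player then takes $b_t$ to be the least multiple of $\Gamma$ that is at least $\ip{g_t}{x_t}-51.5\Gamma$. Every point of $Q$ that survives the actual move satisfies $\ip{g_t}{\theta}\le b_t$. So if the game has not ended after $T$ rounds, the rounded sequence is admissible and
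\begin{equation}\label{depth}
\ip{g_t}{x_t}-b_t\ \ge\ 50\Gamma\qquad\text{for all }t\ .
\end{equation}

\noindent{\em Step 2: dilations.} Any sequence of cuts determines invertible matrices $S_t$ as follows. Let $S_1:=P_{F^\perp}+(\Gamma/D)P_F$. Given $S_t$ and the cut $(g_t,b_t)$, define
\begin{equation}\label{normalize}
\nu_t:=\|S_t^{-T}g_t\|\ ,\qquad\hat g_t:=\frac{S_t^{-T}g_t}{\nu_t}\ ,\qquad h_t(u):=\frac{\ip{g_t}{u}-b_t}{\nu_t}=\ip{\hat g_t}{S_tu}-\frac{b_t}{\nu_t}\ .
\end{equation}
If $\nu_t>2$, we call $t$ a \emph{dilation round} and set $S_{t+1}:=(I+\eta\hat g_t\hat g_t^T)S_t$. Otherwise $S_{t+1}:=S_t$.

A dilation multiplies $\det(S_t^TS_t)$ by $(1+\eta)^2$. It adds to $S_t^TS_t$ the positive semidefinite matrix $(2\eta+\eta^2)g_tg_t^T/\nu_t^2$, whose trace is at most $3\eta/4$. Since $S_1^TS_1\preceq I$, after $p$ dilations we have
$$(1+\eta)^{2p}(\Gamma/D)^{2\dim F}\ =\ \det(S_t^TS_t)\ \le\ e^{3\eta p/4}\ .$$
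As $2\ln(1+\eta)\ge\frac54\eta$, it follows that $p\le4\lambda\dim F/\eta\le T/2$. We also have $\|S_t\|^2\le1+T$, so that $|h_t|\le H:=3D\sqrt{1+T}$ on $Q$.

Under \eqref{depth}, every $h_t(x_t)$ is positive, and at least $T/2$ of these numbers are at least $25\Gamma$. It therefore suffices to find a strategy, choosing $x_t\in Q$ as a function of the earlier cuts, for which
\begin{equation}\label{goal}
\sum_{t=1}^Th_t(x_t)\ \le\ 11\,\Gamma T\qquad\text{for every admissible sequence.}
\end{equation}

\noindent{\em Step 3: duality.} The strategies form a finite product of copies of $Q$. The sum in \eqref{goal} is affine in the strategy, because $h_t(\cdot)$ depends only on the cuts. By the minimax theorem it is enough to achieve \eqref{goal} in expectation against each known distribution on admissible sequences. Fix such a distribution. For each admissible sequence choose a point $\theta\in Q$ satisfying its cuts, so that $\theta$ is a random vector. Let $x_t$ be the conditional expectation of $\theta$ given the first $t-1$ cuts.

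We generate the random sequence as follows. In round $t$, draw two independent cuts from the conditional law of the $t$-th cut given the earlier real cuts. Then toss a fair coin to declare one of them \emph{real} and the other a \emph{ghost}. The real cuts have the prescribed law, and they define $\theta$ and the matrices $S_t$. Let $h'_t(\cdot)$ be the function \eqref{normalize} formed from $S_t$ and the ghost cut. Given the earlier real cuts, $h'_t(\cdot)$ has the same law as $h_t(\cdot)$ and is independent of $\theta$. Hence $\Ex h_t(x_t)=\Ex h'_t(\theta)$.

Let $s_t:=-h_t(\theta)\ge0$ be the slack of $\theta$ in the real cut, and define
$$U_+:=\Ex\sum_t\max\{h'_t(\theta),0\}\ ,\qquad U_-:=\Ex\sum_t\max\{-h'_t(\theta),0\}\ ,\qquad V:=\Ex\sum_ts_t\ .$$
We must show that $U_+-U_-\le11\Gamma T$.\medskip

\noindent{\em Step 4: short descriptions at each scale.} Call $\beta\in\{\Gamma,2\Gamma,4\Gamma,\ldots\}$ a scale if $\beta\le H$. There are $O(\lambda')$ scales. We now consider predictors that, in each round, see the past and the two new cuts but not the new coin. For each of the two cuts they estimate the value at $\theta$ of its function \eqref{normalize}.

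We claim that for each scale $\beta$ there is a family of such predictors, indexed by lists over an alphabet of size at most $A=2^{O(\lambda')}$, with the following property. For every outcome of the process, some list of length
\begin{equation}\label{length}
q_\beta\ \le\ \frac{m\Gamma+3\eta\sum_ts_t}{\beta}
\end{equation}
gives a predictor whose $2T$ estimates are all accurate within $5\beta$.

To prove the claim, let $\mathcal D_t$ be the set of dilation rounds before $t$. Unrolling the recursion for $S_t$ and using $\ip{\hat g_i}{S_i\theta}=b_i/\nu_i-s_i$ gives
\begin{equation}\label{unroll}
S_t\theta\ =\ P_{F^\perp}\theta\ +\ \frac\Gamma DP_F\theta\ +\ \eta\sum_{i\in\mathcal D_t}\frac{b_i}{\nu_i}\hat g_i\ -\ z_t\ ,\qquad z_t:=\sum_{i\in\mathcal D_t}\eta s_i\hat g_i\ .
\end{equation}
We must estimate the inner product of \eqref{unroll} with the normalized unit vector $\hat g$ of each new cut. By Propositions \ref{prop-pred} and \ref{prop-growth}, the first term can be tracked within $3\beta$ using at most $m\Gamma/\beta$ symbols. The second term contributes at most $\Gamma\le\beta$, and the third term is known. For the fourth term the predictor maintains an estimate $\hat z$ of $z_t$, initially $0$, which symbols change in two ways.
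\begin{itemize}
\item[(a)] After a dilation round $i$, add $n_i\beta\hat g_i$ to $\hat z$, where $n_i$ is $\eta s_i/\beta$ rounded up or down. A symbol is needed only if $n_i\ne0$.
\item[(b)] If a new vector $\hat g$ has $|\ip{\hat g}{z_t-\hat z}|>\beta$, then before estimating add to $\hat z$ an integer multiple of $\beta\hat g$ that reduces this quantity to at most $\beta/2$.
\end{itemize}
The fourth term is then estimated within $\beta$. We always have $\|z_t-\hat z\|\le T\beta$ and $n_i\le H/\beta+1$, so $2^{O(\lambda')}$ symbols suffice to name the type, time and integer of a change.

To count the changes, hold the outcome fixed and round in (a) at random, independently and without bias. Then $n_i\ne0$ with probability at most $\eta s_i/\beta$. The joint update of $z_t$ and $\hat z$ after round $i$ raises $\Ex\|z_t-\hat z\|^2$ by the variance of $n_i\beta$, which is at most $\beta\eta s_i$. Each change of type (b) lowers $\|z_t-\hat z\|^2$ by at least $\frac34\beta^2$. So the expected number of symbols of both types is at most $(1+\frac43)\eta\sum_ts_t/\beta$. Some rounding does at least this well, which proves \eqref{length}.\medskip

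\noindent{\em Step 5: comparing real and ghost cuts.} Give a list of length $q$ the weight $(2AH/\Gamma)^{-q}$. The total weight of all lists is at most $(1-\frac{\Gamma}{2H})^{-1}\le2^{\Gamma/H}$. Put
$$Y_\beta:=\log_2(2AH/\Gamma)\,\Ex q_\beta+\Gamma/H\ ,\qquad Z:=\sum_\beta\beta Y_\beta\ ,$$
where the sum is over scales. By \eqref{length} we have $Z=O(\lambda'^2)(m\Gamma+\eta V)$. Since $m\le\eta T$, we can fix $c_3$ so large that
\begin{equation}\label{Z}
1000\,Z\ \le\ \Gamma T+V\ .
\end{equation}

We apply Proposition \ref{prop-coin} twice at each scale, selecting the accurate predictor of Step 4. First let a predictor mark a cut if its estimate exceeds $5\beta$. The accurate predictor marks no real cut, and it marks every ghost with $h'_t(\theta)>10\beta$. Next let a predictor mark a cut if its estimate is below $-6\beta$. The accurate predictor then marks every real cut with $s_t>11\beta$, and it marks a ghost only if $h'_t(\theta)<-\beta$. We obtain
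$$\Ex\,\#\{t:h'_t(\theta)>10\beta\}\le2Y_\beta\ ,\qquad\Ex\,\#\{t:s_t>11\beta\}\le2\,\Ex\,\#\{t:h'_t(\theta)<-\beta\}+2Y_\beta\ .$$
For $0\le z\le H$ and $a\ge1$, summing a geometric series shows that
$$z\ \le\ a\Gamma+\sum_\beta a\beta\,\mathbf 1[z>a\beta]\qquad\text{and}\qquad\sum_\beta\beta\,\mathbf 1[z>\beta]\ \le\ 2z\ .$$
Using these with $a=10$ and $a=11$ yields
$$U_+\ \le\ 10\Gamma T+20Z\ ,\qquad V\ \le\ 11\Gamma T+44U_-+22Z\ .$$
The second inequality and \eqref{Z} give $978Z\le12\Gamma T+44U_-$, so that $20Z\le\Gamma T+U_-$. The first inequality now gives $U_+-U_-\le11\Gamma T$, as required. \qed

\section{Lower Bounds}\label{sect-lower}

A tree does not directly define a hard objective function. A normal deep in the tree may take a large value at an early query, and the oracle would then reveal it too soon. We prevent this by making each new normal orthogonal to all earlier queries. For a given $\gamma>0$, define
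$$\psi(k):=k\left(1+\log_{3/2}\left(2\left\lceil4D\sqrt k/\gamma\right\rceil\right)\right)\qquad\text{for }k\ge1\ .$$

\begin{proposition}\label{prop-orth}
Suppose that $d_\gamma(Q)\ge\psi(k)$. Consider $k$ rounds in which an opponent names $x_s\in\R^n$, we answer with a pair $(u_s,a_s)$, and the opponent then names a sign $\sigma_s$. We can answer so that $0<\|u_s\|\le1$, so that $u_s$ is orthogonal to $x_1,\ldots,x_s$, and so that at the end some $\theta\in Q$ satisfies
$$\sigma_s\left(\ip{u_s}{\theta}-a_s\right)\ \ge\ \gamma/2\qquad\text{for }s=1,\ldots,k\ .$$
\end{proposition}

\begin{theorem}\label{thm-lower}
Suppose that $d_\gamma(Q)\ge\psi(k)$. Then every deterministic method that makes at most $k-1$ calls to a $(\delta,L)$-oracle has worst-case error at least
$$\max\left\{\frac{L\gamma^2}{64k}\ ,\ \frac{\gamma\sqrt{L\delta}}{6}\right\}\ .$$
For convex $M$-Lipschitz functions with exact values and subgradients, the worst-case error is at least $M\gamma/4$. These bounds hold even if queries outside $Q$ are allowed.
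\end{theorem}

\noindent{\bf Proof of Proposition \ref{prop-orth}:} Take a $(\gamma,d_\gamma(Q))$-tree. We maintain a node and a nonempty set $\mathcal A$ of leaves below it. The density of $\mathcal A$ is the fraction of the leaves below this node that belong to $\mathcal A$. We start at the root with density $1$. Let $B:=\lceil4D\sqrt k/\gamma\rceil$ and $E_s:=\mathrm{span}\{x_1,\ldots,x_s\}$. Round $s$ has three parts.

First, if $E_s\neq E_{s-1}$, let $e$ be a unit vector of $E_s$ orthogonal to $E_{s-1}$. Divide $[-D,D]$ into $B$ equal intervals, and keep only those leaves $\theta\in\mathcal A$ for which $\ip{e}{\theta}$ lies in the most popular interval. The density falls by a factor of at most $B$. Each interval has length at most $\gamma/(2\sqrt k)$, so any two remaining leaves satisfy $\|P_{E_s}(\theta-\theta')\|\le\gamma/2$.

Second, as long as one child of the current node holds more than $3/4$ of $\mathcal A$, move to that child and discard the other leaves. Each such move multiplies the density by more than $3/2$.

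Third, we are at a node where each child holds at least $1/4$ of $\mathcal A$. Let $g$ be its normal and put $u_s:=g-P_{E_s}g$. Leaves $\theta^+,\theta^-\in\mathcal A$ under the two children satisfy $\ip{u_s}{\theta^+-\theta^-}\ge2\gamma-\gamma/2$. So $u_s\neq0$, and some threshold $a_s$ separates the two groups with margin $\gamma/2$. Answer $(u_s,a_s)$, and then move to the child $\sigma_s$, keeping only its leaves. The density falls by a factor of at most $2$.

The density never exceeds $1$, so there are at most $k\log_{3/2}(2B)$ moves of the second kind in total. Hence we descend at most $\psi(k)$ levels, and we do not run out of nodes. Any leaf that remains at the end serves as $\theta$. \qed\medskip

\noindent{\bf Proof of Theorem \ref{thm-lower}:} Given Proposition \ref{prop-orth}, we follow the usual resisting-oracle and smoothing argument \cite{NY,GN}. We may assume that the method makes exactly $k-1$ queries $x_1,\ldots,x_{k-1}$, and we let $x_k$ be its output. Pass these points to Proposition \ref{prop-orth} as they arrive, and choose $\sigma_s$ with $\sigma_sa_s\ge0$. With $\tau:=\gamma/(4k)$, define
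$$\phi_s(x):=\max_{t\le s}\left\{-\sigma_t\ip{u_t}{x}-(t-1)\tau\right\}\ ,\qquad\phi:=\phi_k\ .$$
These functions are convex and $1$-Lipschitz. We have $\phi(\theta)\le-\gamma/2$ and $\phi(x_k)\ge-(k-1)\tau$. Since $\ip{u_t}{x_s}=0$ for $t\ge s$, the functions $\phi$ and $\phi_s$ agree on the ball of radius $\tau/2$ around $x_s$.

First take $f:=M\phi$, and let the oracle return the active affine piece of least index. Its answer at $x_s$ can be computed from $\phi_s$, so the construction is consistent. The error is at least $M\gamma/4$. The returned piece $\ell(\cdot)$ at a point $x$ satisfies
$$0\ \le\ f(u)-\ell(u)\ \le\ 2M\|u-x\|\ \le\ \tfrac L2\|u-x\|^2+2M^2/L\ .$$
For $M=\sqrt{L\delta/2}$ this is a $(\delta,L)$-oracle, and the error is at least $\gamma\sqrt{L\delta}/6$.

Next let $\rho:=\tau/4$ and take $f(x):=L\rho\min_u\{\phi(u)+\|u-x\|^2/(2\rho)\}$. This multiple of the Moreau envelope is convex, has an $L$-Lipschitz gradient, and satisfies $L\rho(\phi-\rho/2)\le f\le L\rho\,\phi$. The minimizing $u$ lies within $\rho$ of $x$, and the same is true with $\phi_s$ in place of $\phi$. So the value and gradient of $f(\cdot)$ at $x_s$ can again be computed from $\phi_s$. The error is at least $L\rho(\gamma/2-k\tau)=L\gamma^2/(64k)$. \qed\medskip

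\noindent{\bf Proof of the lower bound in Theorem \ref{thm-main}:} Let $k:=N(\eps,\delta)+1$ and
$$\gamma:=12\min\left\{\sqrt{\eps k/L}\ ,\ \eps/\sqrt{L\delta}\right\}\ \ge\ \sqrt{\eps/L}\ ,$$
where the second entry is $+\infty$ if $\delta=0$. For this $\gamma$ the error in Theorem \ref{thm-lower} exceeds $\eps$, so $d_\gamma(Q)<\psi(k)$. If $k\le D^2/\gamma^2$, then $\psi(k)=O(\Lambda k)$. Otherwise $d_\gamma(Q)\le k$ by \eqref{crude}. Moreover $L\gamma^2/\eps\le144k$ and $L\gamma^2(\delta/144)\le\eps^2$. Hence $K(\eps,\delta/144)=O(\Lambda k)$. \qed

\section{Computational Guarantees for Specific Feasible Regions}\label{sect-examples}

Theorem \ref{thm-main} reduces the complexity of a region to an estimate of its sequential dimension. The following estimate is often sufficient.

\begin{bound}\label{bound-dim}
Let $F$ be any subspace, let $Q':=P_{F^\perp}Q$, and let $D'$ be the diameter of $Q'$. With $\lambda=\log_2(4+D/\gamma)$,
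\begin{equation}\label{dimbound}
d_\gamma(Q)\ =\ O(\lambda)\left(1+\dim F+\min\left\{\frac{w(Q')}{\gamma}\ ,\ \frac{D'^2}{\gamma^2}\right\}\right)\ .
\end{equation}
Consequently, for every $Q$ and $\delta\le\eps/4$,
\begin{equation}\label{widthbound}
N(\eps,\delta)\ =\ O(\Lambda^9)\left(1+\left(\frac{L\,w(Q)^2}{\eps}\right)^{1/3}+\frac{w(Q)\sqrt{L\delta}}{\eps}\right)\ .
\end{equation}
\end{bound}

\noindent A polytope with $v$ vertices has $w(Q)\le D\sqrt{2\ln v}$. So on every such polytope the exact-oracle error is at most $LD^2\ln(v)/k^3$, up to logarithmic factors.\medskip

Figure \ref{table} lists four regions on which \eqref{dimbound} is tight. The first row is known \cite{DGN,DGN2}, and the exact-oracle rate in the second row is that of the $\ell_1$ ball \cite{MBGM,Loginov}. For the upper bounds on $\gamma_k$ in the first three rows, take $F=\{0\}$. The simplex has width $O(\sqrt{\ln n})$, and the spectrahedron $\{X\in\mathbb S^{p\times p}:X\succeq0,\ \tr X=1\}$ has width $O(\sqrt p)$ in the Frobenius norm. For the ellipsoid, let $F$ be spanned by its longest axes.\medskip

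The lower bounds on $\gamma_k$ come from trees whose normals are fixed coordinate functionals. The ball, the simplex and the ellipsoid have $k$-dimensional coordinate projections that contain cubes of side $k^{-1/2}$, $k^{-1}$ and $k^{-s-1/2}$, respectively. For the spectrahedron let $b:=\min\{k,\lfloor p/2\rfloor\}$ and $a:=\lceil k/b\rceil$. Given $\sigma\in\{\pm1\}^{a\times b}$, put
$$X_\sigma:=\frac1a\sum_{i=1}^av_iv_i^T\ ,\qquad v_i:=\frac1{\sqrt2}\Big(e_i+\frac1{\sqrt b}\sum_{j=1}^b\sigma_{ij}e_{a+j}\Big)\ .$$
This matrix is feasible, and its $(i,a+j)$ entry is $\sigma_{ij}/(2a\sqrt b)$. Hence $\gamma_k\ge1/(2a\sqrt b)$. Thus on the spectrahedron the usual accelerated rate is essentially optimal for the first $p$ iterations, after which it can be improved.\medskip

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
Feasible Region & Range & Margin $\gamma_k$ & Exact-Oracle Error\\ \hline\hline
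Unit ball in $\R^n$ & $k\le n$ & $k^{-1/2}$ & $L/k^2$\\ \hline
Unit simplex in $\R^n$ & $k<n$ & $k^{-1}$ & $L/k^3$\\ \hline
Spectrahedron of order $p$ & $k\le\lfloor p/2\rfloor^2$ & $\min\{k^{-1/2},\sqrt p/k\}$ & $L\min\{1/k^2,\ p/k^3\}$\\ \hline
Ellipsoid, semi-axes $i^{-s}$ & $k\le n$ & $k^{-s-1/2}$ & $L/k^{2+2s}$\\ \hline
\end{tabular}
\caption{Optimal error after $k$ oracle calls, up to factors polylogarithmic in $k$ and the dimension, for fixed $s>0$. A $(\delta,L)$-oracle adds $\gamma_k\sqrt{L\delta}+\delta$.}\label{table}
\end{figure}

\noindent{\bf Proof of Bound \ref{bound-dim}:} Let $k\ge0$ be the largest integer with $\psi(k)\le d_\gamma(Q)$, where $\psi(0):=0$. By \eqref{crude} we have $d_\gamma(Q)=O(\lambda)(k+1)$. We may assume that $r:=k-\dim F$ is positive. In Proposition \ref{prop-orth}, let the opponent name a basis of $F$ in the first $\dim F$ rounds, with signs $+1$. In each later round the opponent names our previous vector $u_{s-1}$ (with $u_0:=0$). The last $r$ vectors $u_s$ are then mutually orthogonal and lie in $F^\perp$.

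In these rounds let $\sigma_s$ be the sign of $\ip{G}{u_s}$, where $G$ is standard Gaussian on $F^\perp$. Each sign sequence corresponds to an orthant of an orthogonal system. So the signs are uniform, and $\Ex[G\mid\sigma]=\sqrt{2/\pi}\,\xi$ with $\xi:=\sum_s\sigma_su_s/\|u_s\|$. Since $a_s$ and $u_s$ are determined before $\sigma_s$, we get $\Ex\ip{\xi}{\theta}\ge r\gamma/2$. But $\ip{\xi}{\theta}\le\sqrt r\,D'$, and $\sqrt{2/\pi}\,\Ex\ip{\xi}{\theta}=\Ex\ip{G}{\theta}\le w(Q')$. This proves \eqref{dimbound}.

For \eqref{widthbound}, use \eqref{dimbound} with $F=\{0\}$ in Theorem \ref{thm-main}, at the radius
$$\gamma:=\min\left\{(w(Q)\eps/L)^{1/3}\ ,\ \eps/\sqrt{c\Lambda^4L\delta}\right\}\ .$$
Here $\lambda=O(\Lambda)$, because $w(Q)\ge D/\sqrt{2\pi}$ and $\delta\le\eps$. \qed

\section{Summary/Conclusions}

We have shown that one geometric sequence, the splitting margins $\gamma_k$ of the feasible region, determines the oracle complexity of smooth, inexact and nonsmooth convex minimization on every convex set in Euclidean space. The optimal guarantee is the Frank-Wolfe guarantee with the diameter replaced by $\gamma_k$, optimized over the number of serious steps (Theorems \ref{thm-main} and \ref{thm-fw}). The geometric reason is that, for a convex set, the cutting game is essentially no longer than the deepest shattered tree (Theorem \ref{thm-game}).\medskip

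Several questions remain. We have not tried to minimize the powers of the logarithms, and our lower bound is for deterministic methods. Method \ref{method} does not in general retain the sparse iterates of the Frank-Wolfe method. Propositions \ref{prop-growth} and \ref{prop-orth} use the Euclidean norm, and we do not know whether Theorem \ref{thm-main} holds for every norm. Finally, it would be valuable to know for which regions a near-optimal cutting strategy can be computed in polynomial time from a linear optimization oracle.

\appendix
\section{Appendix}

Parts {\em (i)}--{\em (iii)} of the first proposition are published results. Part {\em (i)} is Pisier's bound on the $K$-convexity constant \cite[Chapter 2]{Pisier}, part {\em (ii)} is Sudakov's inequality \cite[Chapter 5]{Pisier}, and part {\em (iii)} is the Chevet--Gordon inequality \cite{Gordon}. Part {\em (iv)} follows from Jensen's inequality, after writing the second vector as the first plus an independent Gaussian vector.

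\begin{proposition}\label{prop-gauss}
There is an absolute constant $c$ for which the following hold.
\begin{itemize}
\item[(i)] Let $\|\cdot\|_B$ be any norm on $\R^J$, let $G$ be standard Gaussian in $\R^J$, and let $\varphi:\R^J\to\R^J$ be measurable with $\|\varphi\|_B\le1$. Then $A:=\Ex[\varphi(G)G^T]$ satisfies $(\Ex\|AG\|_B^2)^{1/2}\le c\ln(1+J)$.
\item[(ii)] A compact set $S\subset\R^n$ can be covered by at most $\exp(c\,w(S)^2/\rho^2)$ Euclidean balls of radius $\rho$.
\item[(iii)] If $Y$ is an $n\times m$ standard Gaussian matrix and $C$ is a fixed $n\times n$ matrix, then $\Ex\|CY\|\le(\tr C^TC)^{1/2}+\sqrt m\,\|C\|$.
\item[(iv)] If $G_1$ and $G_2$ are centered Gaussian vectors with $\mathrm{Cov}(G_1)\preceq\mathrm{Cov}(G_2)$, then $\Ex\max_{\theta\in Q}\ip{G_1}{\theta}\le\Ex\max_{\theta\in Q}\ip{G_2}{\theta}$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop-coin}
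In each of $T$ rounds, two objects are drawn, and then an independent fair coin declares one of them real and the other a ghost. A marking rule marks some of the two objects in each round, before the coin is tossed. Let a countable family of rules have positive weights $\pi_i$ with $\sum_i\pi_i\le2^\zeta$. Let $i^*$ be a rule selected after all rounds, and let $R$ and $R'$ be the numbers of real and ghost objects that it marks. Then
$$\Ex R\ \le\ 2\,\Ex R'+2\left(\Ex\log_2(1/\pi_{i^*})+\zeta\right)\ ,$$
and the same inequality holds with $R$ and $R'$ exchanged.
\end{proposition}

\begin{proof}
For each rule $i$, form a product $\Pi_i$ with one factor per round. The factor is $3/2$ if only the real object is marked, $1/2$ if only the ghost is marked, and $1$ otherwise. Each factor has conditional mean $1$, so $\Ex\sum_i\pi_i\Pi_i\le2^\zeta$. Jensen's inequality gives $\Ex\log_2(\pi_{i^*}\Pi_{i^*})\le\zeta$. Since $\log_2(3/2)\ge1/2$, we also have $\log_2\Pi_{i^*}\ge R/2-R'$. This proves the first inequality, and the second follows by symmetry.
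\end{proof}

\end{document}
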